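\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Minimax Price of Unknown Correlations\\ in Confidence-Rated Transduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax rules of Balsubramani and Freund for combining classifiers assume that the
ensemble's correlations with the test labels are known. We remove this assumption and
determine the cost of doing so. If the informed minimax rule guarantees $\rho$ mistakes and
the ensemble has rank $r$, then a polynomial-time leave-one-out rule makes
$\rho+\sqrt{r\rho/\pi}$ mistakes up to lower-order terms, whatever the margins.
The constant $1/\sqrt{\pi}$ cannot be improved. For the original game with a single weighted
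vote, the optimal excess is $\frac12\sqrt{\rho/\pi}$ to leading order. We deduce margin-free
guarantees for learning from i.i.d.\ data, and a fast rate when abstention is allowed.
\end{abstract}

\section{Introduction}

An ensemble of binary classifiers votes on $n$ test examples, and its weighted average
prediction on example $i$ is $a_i\in[-1,1]$. Suppose we are told the correlation $\lambda$ of
these averages with the true labels. Balsubramani and Freund \cite{BF15a} showed that the
minimax optimal prediction divides $a_i$ by a threshold $\theta$ and clips the result to
$[-1,1]$, where $\theta$ is determined by $a$ and $\lambda$. They then solved the game in which
the correlation of every classifier is given \cite{BF15b}. Its value is at least that of every
fixed weighting, and it is attained by a clipped vote with some weights $\sigma^*$. Later work
treats other losses \cite{BF16} and convergence under log loss \cite{AD24}.

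A learner is given labeled examples, not correlations. In \cite{BF15a,BF15b} the gap is bridged
by plugging in lower confidence bounds. The estimation error is then multiplied by as much as
$1/\theta$ or $\|\sigma^*\|_1$. These factors can be arbitrarily large, and they are large
whenever voting amplifies a weak ensemble. How much of the value of the game must really be
given up when the correlations are unknown?

We answer this in the standard leave-one-out model of transduction \cite{HLW94}, in which each
label is predicted from the others. Write $\rho$ for the number of mistakes that the minimax
rule guarantees when it is told the \emph{exact} correlations, and $r$ for the rank of the matrix
of ensemble predictions. Our contributions are:
\begin{itemize}
\item Finding the minimax number of additional mistakes, including its leading constant. It is
$(1+o(1))\sqrt{r\rho/\pi}$ as $r$ and $\rho/r$ grow, and $(\frac12+o(1))\sqrt{\rho/\pi}$ for the
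game of \cite{BF15a}. The bounds do not involve $n$, the margins or the number of classifiers,
and the rule runs in polynomial time.
\item Showing that a single clipped vote, found by quadratic programming, comes within a factor
$\sqrt{\pi/2}<1.26$ of the first of these quantities, plus $9r$.
\item Deriving guarantees for i.i.d.\ data and for an abstaining predictor, in which the factors
$1/\theta$ and $\|\sigma^*\|_1$ no longer appear.
\end{itemize}

\section{Preliminaries}
\label{sec:setup}

\begin{enumerate}
\item \textbf{Ensemble:} The predictions of $H$ classifiers on $n$ examples form a known matrix
$F\in[-1,1]^{n\times H}$ with rows $x_1,\dots,x_n$ and rank at most $r$, where $r\ge1$. In claims
about running time, all inputs are rational.

\item \textbf{Labels and mistakes:} The labels are $y\in\{-1,1\}^n$. A prediction $g_j\in[-1,1]$
stands for a random sign with mean $g_j$. For $B\subseteq[n]$ let
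$\ell_B(g)=\sum_{j\in B}(1-y_jg_j)$. The expected number of mistakes is $M=\frac12\ell_{[n]}(g)$.

\item \textbf{The informed game:} The randomized labelings of $B$ under which every classifier
does at least as well as it does on $y$ form the polytope
\[
Z_B=\Big\{z\in[-1,1]^B:\ \sum_{j\in B}(z_j-y_j)x_j\ge0\Big\}.
\]
Put $\Lambda_B=\max_{z\in Z_B}\sum_{j\in B}(1-|z_j|)$ and $\Lambda=\Lambda_{[n]}$. By the minimax
theorem, the game with known correlations has value
\[
V=\max_{g\in[-1,1]^n}\ \min_{z\in Z_{[n]}}\ \tfrac1n z^\top g=1-\Lambda/n .
\]
Our benchmark is the corresponding number of mistakes, $\rho(y)=\frac n2(1-V)=\Lambda/2$.
When $H=1$ and $F=a$, this is the game of \cite{BF15a} with $\lambda=a^\top y/n$. In general it
is the game of \cite{BF15b}.

\item \textbf{Notation:} $\clip$ is the projection onto $[-1,1]$, and $O(\cdot)$ hides only
absolute constants. For $s\in\RR^n$ let
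$c_B(s)=\sum_{j\in B}\big(\max(1,|s_j|)-y_js_j\big)$.
\end{enumerate}

\section{The Prediction Game with Unknown Correlations}
\label{sec:game}

The predictor sees $F$ and commits to a \emph{leave-one-out rule}, which computes each $g_i$ from
the labels $(y_j)_{j\ne i}$. It may randomize, and $M$ then includes the expectation over its
coins. Nature chooses any $y$ with $\rho(y)\le\rho_0$, and the predictor pays $M-\rho(y)$. The
parameter $\rho_0$ is known to both players. Since $\rho(y)\le n/2$ always, any $\rho_0\ge n/2$
gives the predictor no information.

Playing the informed minimax rule on the visible labels fails badly here. Take the two constant
classifiers and balanced labels. Hiding a label makes the opposite label the majority, so that
rule errs $n$ times although $\rho=n/2$.

\subsection{Solution}

We use the following form of the value, due to \cite{BF15b}. (Proofs are in the appendices.)

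\begin{lem}\label{lem:dual}
$\Lambda_B=\min_{\sigma\ge0}c_B(F\sigma)$.
\end{lem}

Nature's problem in the informed game is to minimize $\sum_j|z_j|$ over $Z_B$. Our rules round off
the corner of $|z_j|$. A \emph{link of width} $b\le\frac14$ is a continuous, nondecreasing,
piecewise linear function that equals $-1$ on $(-\infty,-b]$ and $1$ on $[b,\infty)$. Given such
links $\psi_j$, consider the program
\begin{equation}\label{eq:program}
\text{minimize}\quad\sum_{j\in B}\int_0^{z_j}\psi_j(u)\,du\qquad\text{over } z\in Z_B .
\end{equation}
Among the Lagrange multiplier vectors of its $H$ ensemble constraints, let $\sigma(B)\ge0$ be the
one of least Euclidean norm. The \emph{link rule on $B$} predicts
\[
g_i=\clip\big(x_i^\top\sigma(B\setminus\{i\})\big),\qquad i\in B .
\]
Each prediction takes two convex quadratic programs, one for $z$ and one for $\sigma$, and hence
polynomial time \cite{KTK80}. We compare $g$ with the fit to all of $B$, which is always denoted by
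$s=F\sigma(B)$ and $\hat g=\clip(s)$.

\begin{lem}\label{lem:stab}
Program \eqref{eq:program} has a minimizer $z$ with the following properties, where
$I=\{j\in B:|z_j|\le b\}$.
\begin{enumerate}
\item $\hat g_j=\psi_j(z_j)$ on $B$, and
$\ell_B(\hat g)\le c_B(s)=\sum_{j\in B}(1-z_j\hat g_j)$. Also $(1-b)|I|\le\Lambda_B$.
\item At most $r$ indices have $b<|z_j|<1$, and $\sum_{i\in B\setminus I}|g_i-\hat g_i|\le4r$.
\item Suppose $i\in I$ and $x_i=\sum_{j\in I\setminus\{i\}}u_jx_j$, where each
$R_j:=2(1+b)|u_j|$ is at most $1-b$. If $\psi_j$ is $L_j$-Lipschitz on $[z_j-R_j,z_j+R_j]$, then
$|g_i-\hat g_i|\le(1+b)\sum_jL_ju_j^2$.
\end{enumerate}
\end{lem}

Linear links already give an explicit bound.

\begin{thm}\label{thm:linear}
Let $\psi_j(z)=\clip(z/\epsilon)$ with $0<\epsilon\le\frac1{11}$. For every $y$, the link rule on
$B$ satisfies
\begin{equation}\label{eq:linear}
\ell_B(g)\le\Big(1+\frac{\epsilon}{4(1-\epsilon)}\Big)\Lambda_B+\frac r\epsilon+7r .
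\end{equation}
With $B=[n]$ and $1/\epsilon=11+\sqrt{\rho_0/(2r)}$, it has
$M\le\rho(y)+\sqrt{r\rho_0/2}+9r$ whenever $\rho(y)\le\rho_0$.
\end{thm}

Our main result gives the optimal constant.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $\rho_0\ge r$.
\begin{enumerate}
\item For every $F$ of rank at most $r$, a randomized polynomial-time leave-one-out rule satisfies
\[
M\ \le\ \rho(y)+\sqrt{\frac{r\,\rho(y)}{\pi}}+C\,r^{10/19}\rho_0^{9/19}
\qquad\text{for all $y$ with }\rho(y)\le\rho_0 .
\]
\item If $r\ge2$ and $n\ge2\rho_0$, there is a binary $F$ of rank at most $r$ on which every
leave-one-out rule has
\[
M\ \ge\ \rho(y)+\sqrt{\frac{(r-1)\rho_0}{\pi}}-r
\qquad\text{for some $y$ with }\rho(y)\le\rho_0 .
\]
\item If $H=r=1$, the first bound improves to
$\rho(y)+\frac12\sqrt{\rho(y)/\pi}+C\rho_0^{9/19}$. For $n\ge2\rho_0$ there is a vector $a$ on which
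every rule has $M\ge\rho(y)+\frac12\sqrt{\rho_0/\pi}-1$ for some $y$ with $\rho(y)\le\rho_0$.
\end{enumerate}
\end{thm}

The last term of the upper bound is $C(r/\rho_0)^{1/38}\sqrt{r\rho_0}$. It is of lower order as soon
as $\rho_0/r\to\infty$, however large $n$ is.

\subsection{Discussion}

Nature's strategy in the lower bounds has the same shape as in \cite{BF15a}: some labels are
deterministic and the rest are fair coins. The predictor's strategy has three steps.
\begin{enumerate}
\item Using a small random sample of labels, split the examples into two sets. The set $A$ has at
most about $2\rho$ members, and on it the informed game has value close to zero. On the other set,
no clipped vote can do well while differing much from a known sign vector.
\item On the second set use a wide linear link. This costs only a lower-order term.
\item On $A$ use the links $\psi_j(z)=G(z/t_j)$. Here $t_j^2$ is roughly a leverage score of example
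$j$, and $G$ approximately solves Stein's equation $xG(x)-G'(x)=|x|-\sqrt{2/\pi}$ \cite{S86}.
\end{enumerate}
Informally, at $x=z_j/t_j$ the smoothing adds $t_j|x|(1-|G(x)|)$ to $\ell$, and leaving labels out
adds $t_jG'(x)$. Stein's equation makes the sum equal to $t_j\sqrt{2/\pi}$ wherever nature puts
$z_j$, and the $t_j$ add up to at most about $\sqrt{2\rho r}$.

The closest earlier result is that of Mathiasen, Qian and Zhivotovskiy \cite{MQZ26}. For a class of
VC dimension $d$ whose best member makes $k$ mistakes, their leave-one-out rule makes at most
$k+120\sqrt{dk}+7202d$. A clipped vote is an average of affine halfspaces, so their theorem already
gives the \emph{order} $\sqrt{r\rho}+r$, and does so against a stronger benchmark. Their rule orients
a graph on $2^n$ vertices. Hanneke and Shaeiri \cite{HS26} reach the same order in the i.i.d.\ model
by bagging empirical risk minimizers, which are NP-hard to compute for halfspaces. Qian, Rakhlin and
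Zhivotovskiy \cite{QRZ24} prove norm-free sequential bounds for the hinge loss, with logarithmic
factors. For a binary class and no bound on its error, Dughmi, Kalayci and York \cite{DKY25} express
the optimal excess as a Rademacher average. What is new in Theorem \ref{thm:main} is the sharp
constant at every error level, together with an efficient rule that attains it.

Several of our tools have precedents. Lemma \ref{lem:stab} expresses the omitted example through
the others, as in the span bound of Vapnik and Chapelle \cite{VC00}, and we then sum leverage scores,
as Forster and Warmuth do for least squares \cite{FW02}. The row reweighting of Lemma
\ref{lem:weights} is due to Cohen et al.\ \cite{CLM15}. The split is found by a potential argument in
the style of \cite{TTV09}, applied to Chow's abstention loss \cite{C70}. Blocks of coins are a
standard source of lower bounds \cite{DL95}.

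\section{A Statistical Analysis of the Prediction Rule}
\label{sec:stat}

We return to the learning scenario of \cite{BF15a}. There are $m$ labeled training examples and
$n>m$ test examples, all i.i.d. The ensemble is fixed, and spans a space of functions of dimension at
most $r$. Let $L=\EE\rho(y)/n$, where $y$ is the vector of test labels. This is the error rate that
the minimax rule would guarantee, on average, if it were told the exact test correlations.

\subsection{An Algorithm with a Margin-Free Guarantee}

\textbf{Algorithm:} Add a test example to the training set, shuffle the $m+1$ examples, and predict
its label with a leave-one-out rule. With linear links this is just the clipped vote with weights
$\sigma(\text{training set})$, so one fit serves all test examples.

\medskip\noindent
\textbf{Analysis:} Exchangeability turns the bounds of Section \ref{sec:game} into the following.

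\begin{thm}\label{thm:stat}
Let $m\ge r$. The rule of Theorem \ref{thm:main} with $\rho_0=m+1$ has expected test error at most
\[
L+\sqrt{\frac{Lr}{\pi m}}+C\Big(\frac rm\Big)^{10/19},
\]
and the middle term is halved when $H=1$. Given any $L_0\ge L$, the linear link with
$1/\epsilon=11+\sqrt{(m+1)L_0/(2r)}$ has expected test error at most $L+\sqrt{L_0r/(2m)}+9r/m$.
\end{thm}

\subsection{Discussion}

The gain over plugging in a confidence bound can be a constant. Let $|a|$ be $1$ or $1/m$ with equal
probability, and let the label be $\sgn(a)$. The estimate $\hat\lambda$ of \cite{BF15a} subtracts a
term of order at least $\sqrt{\log(m)/m}$ from the training correlation. With probability tending to
one, it is therefore below the fraction of test examples with $|a|=1$. The threshold is then
$\theta=1$, and the error tends to $1/4$. In this example $L=0$, and Theorem \ref{thm:stat} with
$L_0=0$ gives error at most $9/m$.

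Theorem \ref{thm:stat} bounds the expected error, and we claim optimality of the constant only for
the leave-one-out game. For an ensemble of very high rank, a PAC-Bayes bound may be smaller than
ours. In that case one can learn a few weightings on part of the training set and use them as the
columns of $F$.

\section{Extension to Abstention}
\label{sec:abstain}

Suppose, as in \cite{BF15a}, that a mistake costs $1$ and abstaining costs $\alpha\in(0,\frac12)$.
We use the abstention probability $1-|g_i|$ proposed there, and otherwise predict $\sgn(g_i)$. The
saving from abstention pays for the smoothing, and the square-root term disappears.

\begin{thm}\label{thm:abstain}
Let $g$ be the linear link rule on $[n]$ with $\epsilon=\min(1-2\alpha,\frac1{11})$. For every $y$, the
total expected cost of the abstaining rule is at most $\rho(y)+18r/(1-2\alpha)$.
\end{thm}

The benchmark here is the informed game without abstention. Bousquet and Zhivotovskiy \cite{BZ21}
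discovered fast rates of this kind for VC classes, with a logarithmic factor.

\section{Conclusion}

The value of the transductive ensemble game can be approached efficiently without knowing any
correlation, at a price that depends only on that value and on the rank. We found the leading
constant of this price for a single vote and for growing rank. For fixed $r\ge2$ a gap between
$\sqrt{r-1}$ and $\sqrt r$ remains. We have not optimized the remainder in Theorem \ref{thm:main},
which decays slowly, so Theorem \ref{thm:linear} is the more useful bound at moderate sample sizes.

\begin{thebibliography}{99}
\bibitem{BF15a} A. Balsubramani and Y. Freund. PAC-Bayes with minimax for confidence-rated
transduction. arXiv:1501.03838, 2015.
\bibitem{BF15b} A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data.
\emph{COLT}, 2015.
\bibitem{BF16} A. Balsubramani and Y. Freund. Optimal binary classifier aggregation for general
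losses. \emph{NIPS}, 2016.
\bibitem{AD24} S. An and S. Dasgupta. Convergence behavior of an adversarial weak supervision method.
arXiv:2405.16013, 2024.
\bibitem{HLW94} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly
drawn points. \emph{Information and Computation}, 1994.
\bibitem{KTK80} M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic
programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 1980.
\bibitem{S86} C. Stein. \emph{Approximate Computation of Expectations}. IMS, 1986.
\bibitem{MQZ26} M. Engelund Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm.
arXiv:2608.06363, 2026.
\bibitem{HS26} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates.
arXiv:2609.24260, 2026.
\bibitem{QRZ24} J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via
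transductive priors. arXiv:2410.21621, 2024.
\bibitem{DKY25} S. Dughmi, Y. Kalayci and G. York. Is transductive learning equivalent to PAC
learning? \emph{ALT}, 2025.
\bibitem{VC00} V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines.
\emph{Neural Computation}, 2000.
\bibitem{FW02} J. Forster and M. Warmuth. Relative expected instantaneous loss bounds.
\emph{Journal of Computer and System Sciences}, 2002.
\bibitem{CLM15} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for
matrix approximation. \emph{ITCS}, 2015.
\bibitem{TTV09} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently
simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{C70} C. K. Chow. On optimum recognition error and reject tradeoff.
\emph{IEEE Transactions on Information Theory}, 1970.
\bibitem{DL95} L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning.
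\emph{Pattern Recognition}, 1995.
\bibitem{BZ21} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin
assumptions. \emph{Information and Inference}, 2021.
\end{thebibliography}

\appendix

\section{Proofs for the Link Rule}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The definition of $\Lambda_B$ is a feasible, bounded linear program. Dualize its ensemble
constraints and use $\max_{|z|\le1}(1-|z|+zs)=\max(1,|s|)$.
\end{proof}

Substituting an optimal $\sigma$ gives two facts that we use freely. If $A$ and $B$ are disjoint,
then $\Lambda_A+\Lambda_B\le\Lambda$. If a random set $T$ contains each index with probability $p$,
then $\EE\Lambda_{B\cap T}\le p\Lambda_B$. Also, for $z\in Z_B$ and $s^*=F\sigma^*$ with
$\sigma^*\ge0$,
\begin{equation}\label{eq:weak}
c_B(s^*)\ge\sum_{j\in B}\big(\max(1,|s^*_j|)-z_js^*_j\big)\ge\sum_{j\in B}\big(1-z_j\clip(s^*_j)\big).
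\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Program \eqref{eq:program} has a differentiable convex objective and a nonempty compact polyhedral
feasible set, so minimizers and multipliers exist. A point $z\in Z_B$ and a vector $\sigma\ge0$ are a
minimizer and a multiplier if and only if $s=F\sigma$ satisfies
\begin{equation}\label{eq:kkt}
s_j=\psi_j(z_j)\ \text{ if }|z_j|<1,\qquad z_js_j\ge1\ \text{ if }|z_j|=1,\qquad
\sum_{j\in B}(z_j-y_j)s_j=0 .
\end{equation}
Choose a minimizer $z$ with the fewest indices satisfying $b<|z_j|<1$. If there were more than $r$,
their rows would be linearly dependent. Moving $z$ along the dependence preserves the ensemble
constraints. The objective is linear along this line, hence constant, until some $|z_j|$ reaches $b$
or $1$. That contradicts the choice of $z$, and proves the first claim of Part 2.

\emph{Part 1.} Conditions \eqref{eq:kkt} give $\hat g_j=\psi_j(z_j)$, and make both inequalities in
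\eqref{eq:weak} equalities at $s^*=s$. Using $y$ in place of $z$ in \eqref{eq:weak} gives
$\ell_B(\hat g)\le c_B(s)$. Finally $(1-b)|I|\le\sum_j(1-|z_j|)\le\Lambda_B$.

For the other parts, fix $i\in B$. Let $z'$ be a minimizer on $B\setminus\{i\}$, and put
$s'=F\sigma(B\setminus\{i\})$, $d=s-s'$ and $e_j=|z_j-z'_j|$. Feasibility and the last condition in
\eqref{eq:kkt} give
\[
\sum_{j\in B}(z_j-y_j)d_j\le0\le\sum_{j\in B\setminus\{i\}}(z'_j-y_j)d_j .
\]
The first two conditions and the monotonicity of $\psi_j$ give $(z_j-z'_j)d_j\ge0$ for $j\ne i$.
Subtracting,
\begin{equation}\label{eq:mono}
0\le\sum_{j\in B\setminus\{i\}}e_j|d_j|\le(y_i-z_i)d_i .
\end{equation}

\emph{Part 2.} If $z_i=-y_i$, then \eqref{eq:mono} gives $y_is'_i\le y_is_i\le-1$, so
$g_i=\hat g_i$. If $z_i=y_i$, then the restriction of $z$ is a minimizer on $B\setminus\{i\}$. The
multipliers there form the polyhedron \eqref{eq:kkt} with the one inequality
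$z_ix_i^\top\sigma\ge1$ removed. In the optimality condition for the least-norm point of
\eqref{eq:kkt}, the tight inequalities of this type contribute a nonnegative combination of the
vectors $z_jx_j$. By Carath\'eodory's theorem, at most $r$ of them are needed. Removing any other one
leaves $\sigma(B)$ unchanged. So $g_i\ne\hat g_i$ for at most $2r$ indices outside $I$, and each
contributes at most $2$.

\emph{Part 3.} Put $w=1+b$. We have $|d_i|\le\sum_j|u_j||d_j|$, while \eqref{eq:mono} gives
$\sum_je_j|d_j|\le w|d_i|$. Therefore
\[
|d_i|\le\sum_{j\in I\setminus\{i\}}\big(2|u_j|-e_j/w\big)|d_j| .
\]
A positive term has $e_j<R_j\le1-b$. Then $|z'_j|<1$, so
$|d_j|=|\psi_j(z_j)-\psi_j(z'_j)|\le L_je_j$. The term is thus at most
$L_je_j(2|u_j|-e_j/w)\le wL_ju_j^2$. Since $|g_i-\hat g_i|\le|d_i|$, we are done.
\end{proof}

We need some standard facts. Let $P$ be the orthogonal projection onto the column space of a matrix
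with rows $v_j$. The \emph{leverage} of row $i$ is $P_{ii}$. The leverages sum to the rank, and
\[
v_i=\sum_jP_{ij}v_j,\qquad\sum_jP_{ij}^2=P_{ii},\qquad P_{ij}^2\le P_{ii}P_{jj}.
\]
Shrinking or deleting a row does not lower the leverage of any other row.

The next lemma allows linear links to be shifted by a vector $\mu$. Define
\[
\Lambda_B^\mu=\inf_{\sigma\ge0}\Big[c_B(F\sigma)+\sum_{j\in B}\mu_j\clip(x_j^\top\sigma)\Big].
\]
A \emph{$p$-sample} is a set that contains each index independently with probability $p$.

\begin{lem}\label{lem:shift}
Let $\psi_j(z)=\clip((z-\mu_j)/\epsilon)$, where $b=\epsilon+\max_j|\mu_j|\le\frac1{11}$. The link rule
on $B$ satisfies
\begin{equation}\label{eq:l1}
\sum_{i\in B}|g_i-\hat g_i|\le(1+b)r/\epsilon+6r .
\end{equation}
If $T$ is a $p$-sample and $\tilde g_i=\clip\big(x_i^\top\sigma((B\cap T)\setminus\{i\})\big)$ for all
$i\in B$, then
\begin{equation}\label{eq:pilot}
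\EE\Big[\ell_B(\tilde g)+\sum_{j\in B}\mu_j\tilde g_j\Big]\le
\Lambda_B^\mu+\epsilon\Lambda_B+O\Big(\frac r{\epsilon p}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $P$ be the projection for the rows $(x_j)_{j\in I}$, and let $w=1+b$. If $i\in I$ and $P_{ii}<1$,
take $u_j=P_{ij}/(1-P_{ii})$ for $j\ne i$, so that $\|u\|^2=P_{ii}/(1-P_{ii})$. If
$w\|u\|^2/\epsilon<2$, then $R_j\le\sqrt{8w\epsilon}\le\sqrt{96}/11<1-b$, and Lemma \ref{lem:stab}
applies with $L_j=1/\epsilon$. Whether or not this is so,
\[
|g_i-\hat g_i|\le\min\{2,\,w\|u\|^2/\epsilon\}
\le2P_{ii}+(1-P_{ii})\,w\|u\|^2/\epsilon=(2+w/\epsilon)P_{ii}.
\]
The final bound is trivial if $P_{ii}=1$. Summing over $I$ and adding $4r$ proves \eqref{eq:l1}.

Next, $(z_j-\mu_j)\hat g_j$ equals $|z_j-\mu_j|$ outside $I$, and is at least
$|z_j-\mu_j|-\epsilon/4$ on $I$. By \eqref{eq:weak},
$\sum_j(1-|z_j-\mu_j|)\le\Lambda^\mu_B$. Lemma \ref{lem:stab} and \eqref{eq:l1} now give
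\[
\ell_B(g)+\sum_{j\in B}\mu_jg_j\le\Lambda_B^\mu+\epsilon\Lambda_B+O(r/\epsilon).
\]
Apply this to $B\cap T$ and take expectations. Since $\tilde g_i$ is independent of the event
$i\in T$, the left side becomes $p$ times the left side of \eqref{eq:pilot}. On the right,
$\EE\Lambda^\mu_{B\cap T}\le p\Lambda_B^\mu$ and $\EE\Lambda_{B\cap T}\le p\Lambda_B$. Divide by $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Here $\mu=0$ and $b=\epsilon$, so the bound \eqref{eq:l1} is $r/\epsilon+7r$. By Lemma \ref{lem:stab},
\begin{equation}\label{eq:bias}
\ell_B(\hat g)\le c_B(s)=\sum_{j\in B}(1-|z_j|)+\sum_{j\in B}|z_j|(1-|\hat g_j|)
\le\Lambda_B+\epsilon\sum_{j\in B}|\hat g_j|(1-|\hat g_j|).
\end{equation}
The last sum is at most $|I|/4\le\Lambda_B/(4(1-\epsilon))$, which gives \eqref{eq:linear}. For the
stated $\epsilon$ and $\Lambda\le2\rho_0$, we have
$\epsilon\Lambda/(4(1-\epsilon))\le\sqrt{r\rho_0/2}$ and $r/\epsilon=11r+\sqrt{r\rho_0/2}$. Halving
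\eqref{eq:linear} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Put $c_0=\sqrt{2/\pi}$ and
\[
N=2\rho_0,\qquad\nu=1/\lfloor\sqrt{N/r}\rfloor,\qquad K=\lfloor\nu^{-1/19}\rfloor,\qquad
\kappa=K^{-4},\qquad\delta=K^{-6}.
\]
Then $r\le N\nu^2\le4r$ and $K^{19}\nu\le1$. For the upper bounds we have $\Lambda\le N$, and it is
enough to obtain the remainder $O(N\nu/K)$, since this is $O(r^{10/19}\rho_0^{9/19})$. If $K<20$, then
$\rho_0=O(r)$ and Theorem \ref{thm:linear} suffices. So assume $K\ge20$.

A \emph{split} is a vector $f\in\{-1,0,1\}^n$. It defines $A=\{j:f_j=0\}$, $B=[n]\setminus A$, and the
\emph{defect}
\[
D=D(f)=\max\big\{0,\ \ (1-\kappa)|A|-\Lambda_A,\ \ \ell_B(f)+\kappa|B|-\Lambda_B^{\kappa f}\big\}.
\]
We first find a split with small defect. We then give rules for $B$ and for $A$, which depend on $f$
but do not need to know $D$.

\subsection{Finding the Split}

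\begin{lem}\label{lem:split}
A randomized polynomial-time procedure outputs a split with
\[
\EE|A|\le\Lambda+O(\kappa N),\qquad\EE D=O(\delta N).
\]
It reads only the labels in a $p^*$-sample $T^*$ drawn in advance, where $p^*\le2\nu/K$.
\end{lem}

\begin{proof}
We use the potential $J(f)=\ell_B(f)+(1-\kappa)|A|$, a sum of $n$ terms in $[0,2]$. Let
$p=r/(\delta^2N)\le K^{12}\nu^2$. One round starts from a split $f$, draws a fresh $p$-sample, and
builds three candidates from the predictions $\tilde g$ of Lemma \ref{lem:shift} with
$\epsilon=\delta$. The last two terms of \eqref{eq:pilot} are then $O(\delta N)$. Within a round,
expectations are conditional on $f$.
\begin{enumerate}
\item Compute $\tilde g$ on $[n]$ with $\mu=0$. Let $f^1$ consist of random signs with means
$\tilde g_j$. Then $\EE J(f^1)\le\Lambda+O(\delta N)$.
\item Compute $\tilde g$ on $A$ with $\mu=0$. Obtain $f^2$ from $f$ by filling $A$ with random signs
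with means $\tilde g_j$. Then
\[
J(f)-\EE J(f^2)\ge(1-\kappa)|A|-\Lambda_A-O(\delta N).
\]
\item Compute $\tilde g$ on $B$ with $\mu=\kappa f$. Obtain $f^3$ from $f$ by setting each coordinate
$j\in B$ to zero with probability $(1-f_j\tilde g_j)/2$. Given $\tilde g$, that coordinate has mean
$(f_j+\tilde g_j)/2$. Hence
\begin{align*}
J(f)-\EE J(f^3)&=\tfrac12\,\EE\Big[\ell_B(f)-\ell_B(\tilde g)+\kappa\sum_{j\in B}(1-f_j\tilde g_j)\Big]\\
&\ge\tfrac12\big(\ell_B(f)+\kappa|B|-\Lambda_B^{\kappa f}\big)-O(\delta N).
\end{align*}
\end{enumerate}
Estimate $J$ at $f,f^1,f^2,f^3$ by summing its terms over a second fresh $p$-sample and dividing by
$p$. Let $f^+$ be the one with the smallest estimate.

Condition on the four vectors, and let $J^*$ be their smallest potential. Consider one with potential
$J^*+h$, where $h>0$. Its estimated gap to the best has mean $h$ and variance at most $2(2J^*+h)/p$.
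By Chebyshev's inequality, $h$ times the probability of selecting it is at most
\[
\min\{h,\ 4J^*/(ph)+2/p\}\le2\sqrt{J^*/p}+2/p .
\]
Since $1/p\le\delta^2N$ and $\EE J^*\le\EE J(f^1)=O(N)$, we get $\EE J(f^+)\le\EE J^*+O(\delta N)$.
Thus
\begin{equation}\label{eq:round}
\EE J(f^+)\le\min\{\Lambda,\ J(f)-D(f)/2\}+O(\delta N).
\end{equation}

Start from $f_{(0)}=0$, let $f_{(k)}$ be the split after $k$ rounds, and output $f_{(k)}$ for a
uniformly random $k\in\{1,\dots,1/\delta\}$. By \eqref{eq:round},
$\EE J(f_{(k)})\le\Lambda+O(\delta N)$ for all $k\ge1$. As $(1-\kappa)|A|\le J$, this gives the bound
on $\EE|A|$. Summing \eqref{eq:round} and using $J\ge0$ gives
\[
\sum_{k=1}^{1/\delta}\EE D(f_{(k)})\le2\EE J(f_{(1)})+O(N)=O(N),
\]
which is the bound on $\EE D$. The procedure needs at most $2/\delta$ samples. Their union $T^*$ has
$p^*\le2p/\delta\le2K^{18}\nu^2\le2\nu/K$.
\end{proof}

\subsection{The Rule on $B$}

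\begin{lem}\label{lem:B}
For each fixed split, there is a polynomial-time leave-one-out rule on $B$ with
\[
\ell_B\le\Lambda_B+K^5\nu D+O(N\nu/K).
\]
\end{lem}

\begin{proof}
Let $g$ be the unshifted linear link rule on $B$ with $\epsilon=K\nu$. Put
$\eta=\epsilon/\kappa=K^5\nu\le1$, and predict $(1-\eta)g+\eta f$. By \eqref{eq:bias} and the
definition of $D$, respectively,
\[
c_B(s)\le\Lambda_B+\epsilon\sum_{j\in B}(1-f_j\hat g_j),\qquad
\kappa\sum_{j\in B}(1-f_j\hat g_j)\le D+c_B(s)-\ell_B(f).
\]
Together these give $(1-\eta)c_B(s)+\eta\ell_B(f)\le\Lambda_B+\eta D$. By \eqref{eq:l1},
$\ell_B(g)\le c_B(s)+O(r/\epsilon)$, and $r/\epsilon\le N\nu/K$.
\end{proof}

\subsection{The Rule on $A$}

We first discretize the solution of Stein's equation.

\begin{lem}\label{lem:stein}
There is an odd, continuous, nondecreasing function $G$, with $O(K^2)$ rational linear pieces and
equal to $1$ on $[K,\infty)$, such that
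\[
|x|(1-|G(x)|)+\gamma(x)\le c_0+4/K\le1\qquad\text{for all }x .
\]
Here $\gamma(x)$ is the Lipschitz constant of $G$ on $[x-1/K,x+1/K]$.
\end{lem}

\begin{proof}
For $x\ge0$ let $G_0(x)=1-c_0\int_0^\infty e^{-xu-u^2/2}du$. Then $G_0(0)=0$, $G_0\le1$, $G_0'\ge0$
and $|G_0''|\le c_0\int_0^\infty u^2e^{-u^2/2}du=1$. Moreover
\[
x(1-G_0(x))+G_0'(x)=c_0\int_0^\infty(x+u)e^{-xu-u^2/2}du=c_0 .
\]
At each positive multiple $x$ of $1/K$, round $G_0(x)+x/K$ up by at most $K^{-2}$ to a rational.
Starting from $0$ at $0$, these values are nondecreasing, and they are at least $1$ for $x\ge K$.
Interpolate linearly, clip, and extend to an odd function $G$.

Linear interpolation of $G_0$ has error at most $x/(2K)$ at $x$, so $G\ge G_0$ on $[0,\infty)$. The
slope of $G$ on a grid cell is at most $G_0'(|\xi|)+2/K$ for some $\xi$ in that cell. If the cell
meets $[x-1/K,x+1/K]$, then $|\xi-x|\le2/K$. Hence $\gamma(x)\le G_0'(|x|)+4/K$.
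\end{proof}

The links must be chosen before the set $I$ of Lemma \ref{lem:stab} is known. We therefore need
leverages that change little in total when a few unknown rows are deleted. The existence statement
below is a case of \cite[Theorem 2]{CLM15}. We give a proof to obtain the running time.

\begin{lem}\label{lem:weights}
For $0<\bar\tau<1$, one can find in polynomial time weights $\omega_j\in[0,1]$, $j\in A$, such that the
rows $\sqrt{\omega_j}\,x_j$ all have leverage at most $\bar\tau$, and at most $6r/\bar\tau$ weights
differ from $1$.
\end{lem}

\begin{proof}
Start with unit weights. While some leverage $\tau_j$ exceeds $\bar\tau$, halve $\omega_j$. This
changes $\tau_j$ to $\tau_j/(2-\tau_j)$ and lowers no other leverage. Every row that has been halved
thus keeps leverage above $\bar\tau/2$, so there are at most $2r/\bar\tau$ such rows.

Let $\Gamma$ be a computable upper bound on the ratio of the squared volumes of two bases chosen
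from the unweighted rows, with $\log\Gamma$ polynomial in the input size. Let
$Q=4n2^n\Gamma/\bar\tau$. Suppose the loop runs for $n^2\lceil\log_2Q\rceil$ steps. Then some weight
is at most $Q^{-n}$, so in the list consisting of $1$ followed by the sorted weights, two neighbors
differ by a factor of at least $Q$. Let $E\ne\emptyset$ be the rows below this gap, all of which have
been halved. Let $k$ be the drop in rank when $E$ is deleted.

Draw a basis with probability proportional to its weighted squared volume. By the Cauchy--Binet
formula it contains row $j$ with probability $\tau_j$. A basis with more than $k$ rows in $E$ can
exchange one of them for a row outside $E$, so its probability is at most $\Gamma/Q$. Therefore
\[
|E|\bar\tau/2\le\sum_{j\in E}\tau_j\le k+n2^n\Gamma/Q=k+\bar\tau/4,
\]
and so $|E|\le4k/\bar\tau$. Give $E$ weight zero and restart on the other rows with unit weights. There
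are at most $r$ restarts, and they delete at most $4r/\bar\tau$ rows in all.
\end{proof}

\begin{lem}\label{lem:A}
For each fixed split, there is a polynomial-time leave-one-out rule on $A$ with
\[
\ell_A\le\Lambda_A+c_0\sqrt{r|A|}+O\big((N+|A|)\nu/K+K^3\nu D\big).
\]
If $H=r=1$, then $c_0$ can be replaced by $c_0/2$.
\end{lem}

\begin{proof}
\emph{The links.} Apply Lemma \ref{lem:weights} with $\bar\tau=K^2\nu^2$. Let $\tau_j$ be the resulting
leverages, and let $W=\{j\in A:\omega_j\ne1\}$. Set $t_j=K\nu$ on $W$. Elsewhere let $t_j$ be the least
positive multiple of $\nu/K$ that is at least $\sqrt{\tau_j}$. Then $\nu/K\le t_j\le K\nu$ and
$\tau_j\le t_j^2$ for all $j\in A$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tsum}
t:=\sum_{j\in A}t_j\le\sqrt{r|A|}+(|A|+6N)\nu/K=O\big((N+|A|)\nu\big).
\end{equation}
Use the link rule on $A$ with $\psi_j(z)=G(z/t_j)$. These links are $1/t_j$-Lipschitz, and they have
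width $b=1/K$ because $Kt_j\le K^2\nu\le1/(2K)$. Take $z$ and $I$ from Lemma \ref{lem:stab}, and put
\[
\gamma_j=\gamma(z_j/t_j),\qquad\beta=\sum_{j\in A}|z_j|\big(1-|G(z_j/t_j)|\big).
\]
Lemma \ref{lem:stein} gives
\begin{equation}\label{eq:balance}
\beta+\sum_{j\in A}t_j\gamma_j\le(c_0+4/K)\,t\le t .
\end{equation}

\emph{The full fit.} We have $\Lambda_A\le c_A(s)=\sum_j(1-|z_j|)+\beta\le\Lambda_A+\beta$. It follows
that $\ell_A(\hat g)\le\Lambda_A+\beta$, and that
$\sum_j|z_j|\le|A|-\Lambda_A+\beta\le\kappa|A|+D+t$. All but $r$ indices outside $I$ have $|z_j|=1$, so
\begin{equation}\label{eq:outside}
|A\setminus I|\le r+\kappa|A|+D+t .
\end{equation}
Let $P$ be the projection for the rows $(\sqrt{\omega_j}\,x_j)_{j\in I}$. Then $P_{jj}\ge\tau_j$ on $I$.
Comparing ranks gives $\sum_IP_{jj}\le\sum_A\tau_j$, and hence
\begin{equation}\label{eq:extra}
\sum_{j\in I}(P_{jj}-\tau_j)\le K^2\nu^2|A\setminus I| .
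\end{equation}

\emph{Leaving out $i\in I\setminus W$.} At most $r/(K\nu)\le N\nu/K$ indices have $P_{ii}>K\nu$, and for
these we use $|g_i-\hat g_i|\le2$. For any other $i\in I\setminus W$, since $\omega_i=1$, we can take
$u_j=P_{ij}\sqrt{\omega_j}/(1-P_{ii})$ in Lemma \ref{lem:stab}. Then
$R_j\le3\sqrt{K\nu P_{jj}}\le3K^{-9}\sqrt{P_{jj}}\le1-b$. There are two cases for $j$.
\begin{itemize}
\item If $P_{jj}\le2t_j^2$, then $R_j\le t_j/K$, so we may take $L_j=\gamma_j/t_j$. In this case we use
$P_{jj}\le t_j^2+(P_{jj}-\tau_j)$.
\item Otherwise we take $L_j=1/t_j$, and use $P_{jj}\le2(P_{jj}-\tau_j)$.
\end{itemize}
In both cases $L_j$ does not depend on $i$, and
$L_jP_{jj}\le t_j\gamma_j+2(K/\nu)(P_{jj}-\tau_j)$. Since $\sum_iP_{ij}^2=P_{jj}$, the sum of
$|g_i-\hat g_i|$ over these $i$ is, by \eqref{eq:extra}, at most
\[
\frac{1+b}{(1-K\nu)^2}\sum_{j\in I}L_jP_{jj}
\le\big(1+O(1/K)\big)\Big(\sum_{j\in A}t_j\gamma_j+2K^3\nu|A\setminus I|\Big).
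\]

\emph{Leaving out $i\in I\cap W$.} Let $P'$ be the projection for the unweighted rows
$(x_j)_{j\in I\cap W}$. At most $N\nu/K$ indices have $P'_{ii}>K\nu$. For the others, take
$u_j=P'_{ij}/(1-P'_{ii})$ on $I\cap W$ and $u_j=0$ elsewhere. Again $R_j\le1-b$, and now
$L_j=1/(K\nu)$ on $I\cap W$. So $I\cap W$ contributes $O(N\nu/K)$ in all.

Adding these contributions and the $4r$ from $A\setminus I$, and using \eqref{eq:balance}, we get
\[
\ell_A(g)\le\Lambda_A+\big(c_0+O(1/K)\big)t+O\big(K^3\nu|A\setminus I|+N\nu/K\big).
\]
Substitute \eqref{eq:outside} and \eqref{eq:tsum}, noting that $K^3\kappa=1/K$ and $K^3\nu\le1/K$. This
proves the first claim.

\emph{A single vote.} Let $F=a$. Changing the signs of $a_j$ and $y_j$ together, we may assume
$a\ge0$. Use instead the links
\[
\psi_j(z)=\tfrac12\big(1+G(z/t_j)\big)-\min\{1,(-2Kz-1)_+\},
\]
which also have width $1/K$. They are negative for $z<-1/(2K)$. Since $s\ge0$, it follows that
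$z_j\ge-1/(2K)$ and $\hat g_j=\frac12(1+G(z_j/t_j))$. Every $s^*$ in \eqref{eq:weak} is now
nonnegative, so with $\beta$ defined as before,
\[
\sum_{j\in A}\big(1-(z_j)_+\big)\le\Lambda_A\le c_A(s)=\sum_{j\in A}\big(1-(z_j)_+\big)+\beta/2 .
\]
Thus $\ell_A(\hat g)\le\Lambda_A+\beta/2$ and $\sum_j(z_j)_+\le\kappa|A|+D+t$. No $z_j$ equals $-1$, so
\eqref{eq:outside} still holds. Each Lipschitz bound $L_j$ above can be replaced by $L_j/2+2K$. The
terms $2K$ add $O(K)=O(N\nu/K)$ in total. Both terms on the left of \eqref{eq:balance} now enter with a
factor $\frac12$, and the same calculation gives $c_0/2$.
\end{proof}

\subsection{The Upper Bounds}

Run Lemma \ref{lem:split}. For $i\in T^*$, predict with the linear link rule on $T^*$ with
$\epsilon=\frac1{11}$. For $i\notin T^*$, predict with the rule of Lemma \ref{lem:A} or Lemma
\ref{lem:B} for the split $f$. In the second case $f$ does not depend on $y_i$, so the whole procedure
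is a leave-one-out rule.

By \eqref{eq:linear}, the expected loss on $T^*$ is at most $2p^*\Lambda+18r=O(N\nu/K)$. Lemmas
\ref{lem:B} and \ref{lem:A} hold for every pair $(f,y)$, and the loss on each example is nonnegative.
So the sum of their bounds controls the loss outside $T^*$. Using $\Lambda_A+\Lambda_B\le\Lambda$,
Jensen's inequality and Lemma \ref{lem:split},
\[
2M\le\Lambda+c_0\sqrt{r\big(\Lambda+O(\kappa N)\big)}+O\big(N\nu/K+K^5\nu\delta N\big)
\le\Lambda+c_0\sqrt{r\Lambda}+O(N\nu/K).
\]
Since $\Lambda=2\rho(y)$ and $\frac12c_0\sqrt2=1/\sqrt\pi$, this is Part 1. With $c_0/2$ in place of
$c_0$ it is the upper bound of Part 3.

\subsection{The Lower Bounds}

Let $S_k$ be a sum of $k$ independent uniform signs. We have
$\EE|S_{2j-1}|=\EE|S_{2j}|=2j\binom{2j}{j}4^{-j}$, and Wallis's inequality gives
$\binom{2j}{j}4^{-j}\ge(\pi(j+\frac12))^{-1/2}$. Hence $\EE|S_k|\ge c_0\sqrt{k-1}$.

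For Part 2, let $d=r-1$, and take $d$ disjoint blocks of $k=\lfloor2\rho_0/d\rfloor$ examples. The
ensemble consists of the $2^d$ binary classifiers that are constant on each block and equal to $1$
elsewhere. Its rank is at most $r$. Nature uses fair coins on the blocks and the label $1$ elsewhere.
Every leave-one-out rule then has $\EE M\ge dk/2$. In Lemma \ref{lem:dual}, put unit weight on the
classifier that agrees with the majority in each block. This shows that $\rho(y)\le dk/2\le\rho_0$
always, and that $\EE\rho(y)\le\frac d2(k-\EE|S_k|)$. So
\[
\EE[M-\rho(y)]\ge\frac{c_0d}{2}\sqrt{k-1}
\ge\frac{c_0d}2\Big(\sqrt{2\rho_0/d}-\sqrt2\Big)\ge\sqrt{d\rho_0/\pi}-r ,
\]
and some $y$ attains at least this mean.

For Part 3, let $k=\lfloor2\rho_0\rfloor-1$. Give $k$ examples the vote $a_j=1/n$ and fair coin labels
with sum $S_k$. Give the others $a_j=y_j=1$. The choices $\sigma=n$ and $\sigma=1$ show that
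$\Lambda\le k-\max(S_k,S_k/n)\le k+1\le2\rho_0$. Since $\EE M\ge k/2$,
\[
\EE[M-\rho(y)]\ge\tfrac14\big(1-\tfrac1n\big)\EE|S_k|
\ge\tfrac14c_0\big(\sqrt{2\rho_0}-\sqrt3\big)-\tfrac14\ge\tfrac12\sqrt{\rho_0/\pi}-1 .
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\section{Proofs of the Statistical and Abstention Guarantees}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
By exchangeability, the error probability on a test example is $\EE M/(m+1)$, where $M$ counts the
leave-one-out mistakes on $m+1$ i.i.d.\ examples. Let $\rho'$ be the benchmark on those examples. They
have the same law as a uniformly random $(m+1)$-subset of the test set, so $\EE\rho'\le(m+1)L$. Apply
Theorem \ref{thm:main} and Jensen's inequality to get the first bound. For the second, take
expectations in \eqref{eq:linear}, which holds for all labels, and substitute $\epsilon$ as in the proof
of Theorem \ref{thm:linear} with $\rho_0=(m+1)L_0$.
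\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abstain}]
The expected cost on example $i$ is $\frac12\big[(1-y_ig_i)-(1-2\alpha)(1-|g_i|)\big]$, which is
$1$-Lipschitz in $g_i$. By \eqref{eq:bias} and $\epsilon\le1-2\alpha$, these costs sum to at most
$\Lambda/2=\rho(y)$ when $g$ is replaced by $\hat g$. By \eqref{eq:l1}, returning to $g$ adds at most
$r/\epsilon+7r\le18r/(1-2\alpha)$.
\end{proof}

\end{document}
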